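# The Optimal Error Exponent of Model Selection for Analytic Regression Models with Increasing Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schmidt and Makalic proved that refined minimum description length (MDL) criteria are consistent when the sample size is fixed and the unknown noise variance $\sigma^2$ tends to zero. This paper asks how quickly the average error probability of any criterion can vanish in that limit. For every finite list of analytic regression models of dimension less than the sample size, singular or not, we characterize the achievable rates $\sigma^{d}$ and give a criterion that attains them. The best exponent, when finite, is always rational or a quadratic irrational. We bound sharply the loss caused by not knowing the variance, and compute the exponent for linear models, low-rank matrices and sums of exponentials. For up to $q\ge2$ exponentials and $2q+1$ samples it is $\sqrt2-1$, which no reweighting of the usual MDL formula attains.**

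***Index Terms*—Model Selection, Error Exponents, Minimum Description Length, Singular Models**

## I. Introduction

A model selection criterion is consistent at high signal-to-noise ratio if, for a fixed sample size $n$, its error probability vanishes with the noise variance. Ding and Kay [1] showed that the Bayesian information criterion lacks this property. Schmidt and Makalic [2] established it in nested linear regression for every criterion of the form

$$I(k)=\frac{n-k}{2}\log\hat\tau_k+\frac k2\log\hat R_k+c_k,\tag{1}$$

where $\hat\tau_k$ is the residual variance and $\hat R_k$ the fitted sum of squares. Their result covers the normalized maximum likelihood (NML) criterion [3] and g-MDL [4]. Later work gave further consistent criteria, general conditions on penalties, and extensions to subset selection [5]–[7]. Consistency alone does not rank these criteria, or say how well one could do.

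We study the best rate in a setting that also contains nonlinear order selection problems. Under model $k\in\{1,\dots,q\}$, where $q\ge2$, the data are

$$y=g_k(\theta)+\sigma Z,\qquad Z\sim N(0,I_n),\quad 0<\sigma\le1.$$

The parameter $\theta$ lies in a compact box $\Theta_k$, and $g_k$ is analytic on a neighbourhood of $\Theta_k$. The models need not be nested or identifiable. Writing $M_k=g_k(\Theta_k)$, we assume only that

$$\nu=n-\max_k\dim M_k\ge1,$$

which corresponds to the condition $q<n$ of [2].

Let $e_k(\sigma)$ be the error probability of a selector under model $k$, averaged over a uniformly distributed $\theta$. Any prior density bounded above and away from zero gives the same exponents. A vector $(d_1,\dots,d_q)\in[0,\infty)^q$ is *achievable* if a single selector, not depending on $\sigma$, satisfies

$$e_k(\sigma)=O(\sigma^{d_k-\varepsilon})\quad\text{for all }k\text{ and all }\varepsilon>0.$$

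Let $d^*$ be the supremum of those $d$ for which $(d,\dots,d)$ is achievable. Let $\lambda$ be the corresponding supremum for selectors that are told $\sigma$.

The closest earlier rate results known to us concern Gaussian classes on linear subspaces with known variance, where such exponents are called diversity orders [8], [9]. Resolution of singularities, which we use below, gives rational exponents in Watanabe's large-sample theory of singular models [10]. The criterion we use applies the competitive minimax idea of Feder and Merhav [11]: divide each likelihood by the target error probability before maximising.

This paper has three aims: (i) to characterize the achievable vectors, and to prove that a finite $d^*$ is algebraic of degree at most two; (ii) to find the largest possible gap between $\lambda$ and $d^*$; and (iii) to compute $d^*$ in three standard problems and compare it with the performance of (1). We determine exponents only, not constants or logarithmic factors.

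## II. Error exponents with decreasing noise variance

Let $\mu_k$ be the law of the signal $g_k(\theta)$, and $p_{k,\sigma}$ the density of $y$. The letters $s,t\in(0,1]$ denote noise levels, and $B(y,s)$ is a closed ball. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if this holds in both directions. We write $f\preceq g$ if $f\le C_\varepsilon(st)^{-\varepsilon}g$ for every $\varepsilon>0$, taking $t=s$ when only one level appears.

Put $\bar s=s\log(e/s)$. This is increasing and at most one. Noise of level at most $s$ has norm exceeding $\bar s$ with probability $O(s^N)$ for every $N$.

Call a set or function *tame* if it is globally subanalytic. The maps $g_k$ are tame. We use three published facts.

* **(T1)** [12] Tameness is preserved by Boolean operations, products and projections, and hence by closures and suprema. The members of a tame family of subsets of $\mathbb R$ have a bounded number of components. Tame maps do not increase dimension, and the boundary of a tame subset of $\mathbb R^r$ has dimension less than $r$.
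* **(T2)** [13, Ch. 5] For a tame family of sets of dimension at most $\ell$, the part of any member in any ball of radius $s$ is covered by $C(s/t)^\ell$ balls of radius $t\le s$. The constant depends only on the family.
* **(T3)** [14, Thm. 0.1 and §4] A compact tame set is the union of the images of finitely many analytic maps on cubes $[-1,1]^r$, each coordinate of which is either identically zero or a monomial times a nowhere vanishing function.

Summing (T2) over a grid of side $s$ gives, for such sets $M\subset\mathbb R^n$ and uniformly in $x$,

$$\mathbb P\{\operatorname{dist}(x+sZ,M)\le t\}\lesssim(t/s)^{n-\ell}.\tag{2}$$

Given target exponents, consider the criterion

$$I_d(k)=\inf_{0<\sigma\le1}\{-\log p_{k,\sigma}(y)+d_k\log\sigma\}\tag{3}$$

and the overlaps

$$\Omega_{ij}(s,t)=\int\min\{s^{-d_i}p_{i,s},\,t^{-d_j}p_{j,t}\}\,dy.$$

Every test between model $i$ at level $s$ and model $j$ at level $t$ satisfies

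$$\Omega_{ij}(s,t)\le s^{-d_i}\,\mathbb P_{i,s}\{\text{choose }j\}+t^{-d_j}\,\mathbb P_{j,t}\{\text{choose }i\}.\tag{4}$$

The first theorem shows that these tests, which may depend on both levels, settle the whole problem.

*Theorem 1:* A vector $(d_1,\dots,d_q)$ is achievable if and only if $\Omega_{ij}\preceq1$ for all $i\ne j$. In that case it is achieved by minimising (3).

*Proof:* Necessity follows from (4). For sufficiency, put $G_j=e^{-I_d(j)}$ and let model $i$ hold at level $s$. An error implies $G_j\ge G_i\ge s^{-d_i}p_{i,s}$ for some $j\ne i$.

By (2), the event $\operatorname{dist}(y,M_j)\le s^{d_i+1}$ has probability $O(s^{d_i})$. Outside it, $t^{-d_j}p_{j,t}(y)$ increases with $t$ up to $t_0=s^{d_i+1}/\sqrt{n+d_j}$, because $t^{-n-d_j}e^{-r^2/2t^2}$ does so for $r\ge s^{d_i+1}$. Rounding $t$ up to a power of two reduces $t^{-d_j}p_{j,t}$ by at most the factor $2^{n+d_j}$. Hence

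$$G_j\lesssim\max_{t\in\mathcal T}t^{-d_j}p_{j,t},$$

where $\mathcal T$ consists of the $O(\log(e/s))$ powers of two in $[t_0,1]$. It follows that

$$s^{-d_i}e_i(s)\lesssim1+\sum_{j\ne i}\sum_{t\in\mathcal T}\Omega_{ij}(s,t),$$

which is $O(s^{-\varepsilon})$ for every $\varepsilon>0$. □

The condition of Theorem 1 is preserved under limits of the exponents, so a finite $d^*$ is attained.

Integrals of tame functions need not be tame. Their precise form is known [15], but the following elementary approximation is enough here.

*Lemma 1:* Let $f(z,x)\in[0,1]$ be tame, with $x$ in a fixed box. There is a tame $h(z)\in[0,1]$ such that $h\lesssim\int f\,dx\le C_\varepsilon h^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.

*Proof:* For $x\in[0,1]$, let $L(z,u)$ be the length of $\{x:f(z,x)>u\}$. This set is a union of a bounded number of intervals with tame endpoints, so $L$ is tame. So is $h=\sup_{0<u\le1}uL(z,u)$, and

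$$h\le\int f\,dx=\int_0^1L\,du\le\int_0^1(h/u)^{1-\varepsilon}du=h^{1-\varepsilon}/\varepsilon.$$

In higher dimensions, integrate one variable at a time and use Jensen's inequality for $u\mapsto u^{1-\varepsilon}$. □

*Theorem 2:* The set of achievable vectors is a finite Boolean combination of sets of the form

$$\{a\,d_id_j+b\,d_i+b'd_j+c>0\},\qquad a,b,b',c\in\mathbb Z.$$

In particular, $d^*$ is infinite, rational, or a quadratic irrational.

*Proof:* Fix $i\ne j$, and put $\alpha_k=n+d_k$ and $b_k(y,s)=\mu_k(B(y,s))$. We first replace the Gaussian kernel by a ball. Define

$$\tilde\Omega(s,t)=\int\min\{s^{-\alpha_i}b_i(y,s),\,t^{-\alpha_j}b_j(y,t)\}\,dy.$$

We have $p_{i,s}\gtrsim s^{-n}b_i(y,s)$. Also, $p_{i,s}$ is at most $s^{-n}b_i(y,\bar s)$ plus a function whose integral is $O(s^N)$ for every $N$. Thus $\tilde\Omega(s,t)\lesssim\Omega_{ij}(s,t)\preceq1+\tilde\Omega(\bar s,\bar t)$, and $\Omega_{ij}\preceq1$ is equivalent to $\tilde\Omega\preceq1$.

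Next we separate the exponents from the geometry. For $u,v\in(0,1]$ let

$$W(s,t,u,v)=\int\min\{u\,b_i(y,s),\,v\,b_j(y,t)\}\,dy.$$

The integrand vanishes outside a fixed box. Apply Lemma 1 to $b_i$ and $b_j$, which are integrals over $\theta$, and then to the integral over $y$. With Jensen's inequality, this gives a tame $w\in[0,1]$, independent of the exponents, with $w\lesssim W\le C_\varepsilon w^{1-\varepsilon}$. Moreover,

$$\tilde\Omega(s,t)\ge\min\{s^{-\alpha_i}/u,\ t^{-\alpha_j}/v\}\,W(s,t,u,v),\tag{5}$$

with equality when $u=t^{\alpha_j}$ and $v=s^{\alpha_i}$.

Let $\mathcal G\subset(0,1]^5$ be the part of the graph of $w$ on which $w>0$. Let $\mathcal L$ be its image under coordinatewise $-\log$. Apply (T3) to the closure of $\mathcal G$, discarding maps with an identically zero coordinate. In logarithmic coordinates each remaining map is an integer linear map of the nonnegative orthant, plus a bounded term. Hence $\mathcal L$ lies at finite Hausdorff distance from a finite union $\mathcal C$ of cones, each generated by finitely many integer vectors. Define

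$$L_1(\xi)=\alpha_i\xi_1+\xi_3-\xi_5,\qquad L_2(\xi)=\alpha_j\xi_2+\xi_4-\xi_5.$$

We claim that $\tilde\Omega\preceq1$ fails exactly when $L_1$ and $L_2$ are both positive at some point of $\mathcal C$.

Suppose $\xi$ is such a point. Take points of $\mathcal L$ within bounded distance of $R\xi$, and let $R\to\infty$. By (5), $\tilde\Omega\gtrsim e^{cR}$ for some $c>0$, while $st\gtrsim e^{-CR}$. So $\tilde\Omega\preceq1$ fails.

Conversely, suppose $(st)^\delta\tilde\Omega\to\infty$ along a sequence, for some $\delta>0$. Since $\tilde\Omega\lesssim s^{-d_i}$, we have $st\to0$. Choose $u,v$ to give equality in (5). Taking $\varepsilon$ small in $W\le C_\varepsilon w^{1-\varepsilon}$ gives

$$w\gtrsim(st)^{-\delta/2}s^{\alpha_i}t^{\alpha_j}.$$

Thus $L_1=L_2\to\infty$ along a sequence in $\mathcal L$, and both forms are eventually positive at the nearest points of $\mathcal C$. This proves the claim.

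Finally, map the generators of one cone to the plane by $(L_1,L_2)$, obtaining points $(x_r,y_r)$. Each $x_r$ is an integer affine function of $d_i$, and each $y_r$ is one of $d_j$. By Carathéodory's theorem, every point of the image cone is a nonnegative combination of two of these points. The cone therefore meets the open positive quadrant if and only if one of the points lies in it, or two of them satisfy

$$x_r>0\ge y_r,\qquad y_l>0\ge x_l,\qquad x_ry_l-x_ly_r>0.$$

With Theorem 1, this proves the first assertion. On the diagonal, achievability is determined by the signs of finitely many integer polynomials of degree at most two. A finite positive $d^*$ must be a root of one that is not identically zero. □

For $c,\gamma>0$, let

$$F_c(\gamma)=\tfrac12\left(\sqrt{c^2+4c\gamma}-c\right)$$

be the positive root of $d(1+d/c)=\gamma$. It increases strictly in both arguments. Set $F_c(0)=0$ and $F_c(\infty)=\infty$.

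*Theorem 3:* For every list of models, $F_\nu(\lambda)\le d^*\le\lambda$.

*Proof:* The second inequality is immediate. Take $d>0$ with $\gamma=d(1+d/\nu)<\lambda$. We verify the condition of Theorem 1 using (4). By symmetry we may assume $t\le s$.

If $t\le s^{1+d/\nu}$, choose $j$ exactly when $\operatorname{dist}(y,M_j)\le\bar t$. The error under $j$ is $O(t^d)$. By (2), the error under $i$ is $\lesssim(\bar t/s)^\nu\preceq s^d$.

Otherwise $t^d\ge s^\gamma$. Partition $\mathbb R^n$ into cubes $Q$ of side $\bar s$, and let $3Q$ be the concentric cube of side $3\bar s$. For $y\in Q$, choose the model giving more mass to $3Q$. If the noise has norm at most $\bar s$, the signal lies in $3Q$. Apart from a term $O(s^N)$, each error probability is therefore at most

$$\sum_Q\min\{\mu_i(3Q),\mu_j(3Q)\}\lesssim\int\min\{p_{i,\bar s},p_{j,\bar s}\}\,dy\lesssim\bar s^{\,\gamma}.$$

The last step holds because the integral is a lower bound on $e_i(\bar s)+e_j(\bar s)$ for every selector, including one that knows the level. Both errors are thus $\preceq t^d\le s^d$. □

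Two observations will be used in the examples. First, suppose $M_1\subset\dots\subset M_q$ and

$$\mu_k\{x:\operatorname{dist}(x,M_{k-1})\le s\}\preceq s^\gamma\qquad(2\le k\le q).\tag{6}$$

Choosing the least $k$ with $\operatorname{dist}(y,M_k)\le\bar s$ then has error $\preceq s^\gamma$ at every level up to $s$. In particular $\lambda\ge\gamma$. The second observation supplies upper bounds.

*Lemma 2:* Let $i\ne j$, $\gamma>0$, $c=n-\kappa-\ell>0$ and $\rho=1+F_c(\gamma)/c$. Suppose that for all small $s$ there is a measure $\mu'\le\mu_j$ of mass $\asymp s^\gamma$ such that

1. $\mu_i(B(x,Cs))\gtrsim s^\kappa$ on the support of $\mu'$, for a fixed $C$;
2. $\mu'(B(y,t))\lesssim s^\gamma t^\kappa(t/s)^\ell$ for all $y$ and $t\in\{s,s^\rho\}$.

Then $\lambda\le\gamma$ and $d^*\le F_c(\gamma)$.

*Proof:* The function $f(y)=s^{-\gamma}t^{-n}\mu'(B(y,t))$ has integral $\asymp1$, and $p_{j,t}\gtrsim s^\gamma f$. Where $f>0$, the two hypotheses give $p_{i,s}\gtrsim s^{\kappa-n}\gtrsim(t/s)^cf$. For a common exponent $d$, it follows that

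$$\Omega_{ij}(s,t)\gtrsim\min\{s^{-d}(t/s)^c,\ t^{-d}s^\gamma\}.$$

Taking $t=s$ and using (4) gives $\lambda\le\gamma$. Taking $t=s^\rho$ makes the two terms $s^{F_c(\gamma)-d}$ and $t^{F_c(\gamma)-d}$. Theorem 1 then excludes $d>F_c(\gamma)$. □

### A. Linear and low-rank models

The lower bound of Theorem 3 is attained in the setting of [2], and in estimating the rank of a matrix.

*Theorem 4:* In each of the following problems, $d^*=F_\nu(\lambda)$.

(a) Nested linear regression with a full-rank design, $\beta\in[-1,1]^k$ and $q<n$. Here $\nu=n-q$ and $\lambda=1$.

(b) Signals $UV'$, with $U\in[-1,1]^{m\times k}$, $V\in[-1,1]^{r\times k}$ and $q<m\le r$. Here $n=mr$, $\nu=(m-q)(r-q)$ and $\lambda=m-q+1$.

*Proof:* By Theorem 3, it suffices to verify (6) and the hypotheses of Lemma 2 for $(i,j)=(q-1,q)$, with $c=\nu$ and with $\gamma$ equal to the stated value of $\lambda$.

(a) The distance to $M_{k-1}$ is $\gtrsim|\beta_k|$, which gives (6). Obtain $\mu'$ by requiring $|\beta_q|\le s$, with the other coefficients near $1/2$. Its mass is $\asymp s$, and balls of radius $t$ have mass $O(t^q)$. Lemma 2 applies with $\kappa=q-1$ and $\ell=1$.

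(b) A column of $U$ lies within $u$ of the span of the others with probability $O(u^{m-k+1})$. The least singular value of $U$ therefore has finite negative moments of every order below $m-k+1$, as does that of $V$. The distance from $UV'$ to $M_{k-1}$ is at least the product of these two independent variables. Markov's inequality gives (6).

Write $U=(U_1,u)$ and $V=(V_1,v)$. Keep $U_1$ near a fixed full-rank matrix, and $V$ near a fixed matrix with invertible top $q\times q$ block, both with small entries. Require $u=U_1a+u_\perp$, where $a$ is small, $u_\perp$ is orthogonal to the columns of $U_1$, and $s\le|u_\perp|\le2s$. This defines $\mu'$, of mass $\asymp s^{m-q+1}$.

Now $UV'=U_1(V_1+va')'+O(s)$. Near $(U_1,V_1+va')$ the map $g_{q-1}$ has constant rank $\kappa=(q-1)(m+r-q+1)$, which gives the first hypothesis.

For the second, change variables by $V'=G\,(I_q,\ S)$, so that $UV'=(UG,\ UGS)$. Given $G$, a ball of radius $t$ confines $U$ to volume $O(t^{mq})$. Given $G$ and $U$, it confines each of the $r-q$ columns of $S$ to volume $O(t^q/s)$, because the singular values of $UG$ have product $\asymp s$. The ball thus has mass $O(t^{q(m+r-q)}s^{q-r})$. This is the second hypothesis with $\ell=m+r-2q+1$. □

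### B. Sums of exponentials

Now let the covariates be exponentials with unknown bases, or *nodes*:

$$x=\sum_{j=1}^ka_j\,\phi(z_j),\qquad\phi(z)=(1,z,\dots,z^{n-1})',\qquad(a,z)\in[-1,1]^{2k},$$

with $\nu=n-2q\ge1$. The signals most often mistaken for a lower order are those with two nearly equal nodes. They occupy a thin part of $M_q$, and the optimal criterion can exploit this.

*Theorem 5:* For sums of exponentials, $\lambda=1/2$ and

$$d^*=F_{\nu+1}(1/2)=\tfrac12\left(\sqrt{(\nu+1)(\nu+3)}-\nu-1\right).$$

Both inequalities of Theorem 3 are therefore strict.

*Proof:* We begin with the upper bounds. Fix a parameter $\theta_0$ of order $q-1$ with amplitudes $1/2$ and distinct nodes in $(-1,1)$. In order $q$, replace $(a_1,z_1,z_q)$ by

$$b=a_1+a_q,\qquad\zeta=(a_1z_1+a_qz_q)/b,\qquad\delta=z_q-z_1.$$

This change of variables preserves volume. Let $\theta$ consist of $(b,\zeta)$ and the other $q-2$ components. Obtain $\mu'$ by keeping $\theta$ near $\theta_0$, $a_q\in[1/5,1/4]$ and $\delta\in[\sqrt s,2\sqrt s]$. Its mass is $\asymp\sqrt s$, and Taylor's theorem gives

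$$x=g_{q-1}(\theta)+h\,\phi''(\zeta)+O(s^{3/2}),\qquad h=\frac{a_1a_q\delta^2}{2b}\asymp s.$$

The first hypothesis of Lemma 2 follows, with $\kappa=2q-2$.

The map $(\theta,h)\mapsto g_{q-1}(\theta)+h\phi''(\zeta)$ is an immersion at $(\theta_0,0)$, since confluent Vandermonde matrices have full rank. For $t\ge s^{3/2}$, a ball of radius $t$ therefore fixes $(\theta,h)$ to within $O(t)$. Given $\theta$ and $a_q$, it fixes $\delta$ to within $O(t/\sqrt s)$. This is the second hypothesis, with $\gamma=1/2$, $\ell=1$ and $c=\nu+1$. As $\rho<5/4$, Lemma 2 gives $\lambda\le1/2$ and $d^*\le F_{\nu+1}(1/2)$.

The lower bounds need three estimates. For a signal $x=(x_0,\dots,x_{n-1})'$ of order $k$, let $K_k(x)=(x_{l+l'})_{0\le l,l'<k}$ be its Hankel matrix. Let $\eta(x)$ be the least singular value of $K_k(x)$, and put $A(x)=\prod_j|a_j|$. Write $H(x)=|\det K_k(x)|$, and let $J(x)$ be the absolute Jacobian of the map from $(a,z)$ to the first $2k$ coordinates. The classical Vandermonde formulae give

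$$H=A\prod_{j<l}(z_j-z_l)^2,\qquad J=A\prod_{j<l}(z_j-z_l)^4=H^2/A.$$

Where $J>0$, this map is injective up to permutation of the components; see, e.g., [16].

For the first estimate, put $D_j=\prod_{l\ne j}|z_j-z_l|$. We have $K_k^{-1}=\sum_ja_j^{-1}v_jv_j'$, where $v_j$ holds the coefficients of the $j$th Lagrange polynomial and $|v_j|\lesssim1/D_j$. Hence

$$\operatorname{dist}(x,M_{k-1})\gtrsim\eta(x)\gtrsim\min_j|a_j|D_j^2,\tag{7}$$

the first inequality holding because $K_k$ is singular on $M_{k-1}$. Conditioning on $z_j$ shows that $(A|a_j|D_j^2)^{-u}$ is integrable for $0<u<1/2$. By Markov's inequality,

$$\mu_k\{A\le\alpha,\ \eta\le s\}\le C_\varepsilon(\alpha s)^{1/2-\varepsilon}.\tag{8}$$

Taking $\alpha=1$ gives (6) with $\gamma=1/2$, so $\lambda=1/2$.

For the second estimate, let $\pi$ be the projection on the first $2q$ coordinates. The difference of two points of $M_q$ satisfies a monic linear recurrence of order $2q$ with bounded coefficients. Therefore

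$$|x-\tilde x|\lesssim|\pi x-\pi\tilde x|\qquad(x,\tilde x\in M_q).\tag{9}$$

For the third, let $x$ have order $q$ and $\tilde x$ order $i<q$, with $|\pi x-\pi\tilde x|\le s\le\eta(\tilde x)$. The recurrence satisfied by $\tilde x$ gives $K_q(\tilde x)=TK_i(\tilde x)T'$ for a bounded $q\times i$ matrix $T$. By Weyl's inequality, the first $i$ singular values of $K_q(x)$ are at most a constant times those of $K_i(\tilde x)$, and the rest are $O(s)$. Thus $H(x)\lesssim s^{q-i}H(\tilde x)$. Since $A(\tilde x)\le1$, we obtain

$$A(x)J(x)\lesssim s^{2(q-i)}J(\tilde x).\tag{10}$$

Now put $d=F_{\nu+1}(1/2)<1/2$, and consider model $i$ at level $s$ against model $j$ at level $t\le s$. If $t^d\ge\sqrt s$, the rule following (6) shows that $\Omega_{ij}\preceq1$. We may therefore assume $t^d<\sqrt s$, which is equivalent to

$$(t/s)^{\nu+1}<s^d.\tag{11}$$

If $j<q$, then $M_j$ has codimension greater than $\nu+1$, and the first test in the proof of Theorem 3 suffices.

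It remains to treat $j=q$. Put $\alpha=t^{2d}/s<1$, and let $E$ be the compact set of signals of order $q$ with $A\ge\alpha$ and $\operatorname{dist}(x,M_i)\le2\bar s$. Choose $q$ exactly when

$$\operatorname{dist}(y,M_i)>\bar s\quad\text{or}\quad\operatorname{dist}(y,E)\le\bar t.$$

Under model $q$, an error with noise of norm at most $\bar t$ forces $A<\alpha$ and $\eta\lesssim\bar s$. By (8), the error probability is $\preceq\sqrt{\alpha s}=t^d$.

Under model $i$, the first event has probability $O(s^d)$. We split the second according to whether $\pi y\in\pi E$.

If $\pi y\notin\pi E$, the segment from $\pi y$ to the projection of a nearest point of $E$ meets the boundary of $\pi E$. By (9), $y$ is within $O(\bar t)$ of $E\cap\pi^{-1}(\partial(\pi E))$. These sets form a tame family indexed by $(\alpha,\bar s)$. They have dimension at most $2q-1$, since $\pi$ is injective on $M_q$. By (2) and (11), this case has probability $\preceq s^d$.

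If $\pi y\in\pi E$, then (9) confines the last $\nu$ coordinates of $y$ to a ball of radius $O(\bar t)$ determined by $\pi y$. Conditioning on the signal and on $\pi y$ bounds the probability of this case by

$$C(\bar t/s)^\nu\,\mathbb P_{i,s}\{\pi y\in\pi E\}.\tag{12}$$

To estimate the last factor, discard the events that the noise has norm above $\bar s$ or that the signal $\tilde x$ has $\eta(\tilde x)<\bar s$. By (8), they have probability $\preceq\sqrt s$. Let $f$ be the density of $\pi y$ restricted to the remaining event, and fix $x\in E$ with $J(x)>0$.

By (10), every signal contributing to $f(\pi x)$ has $J(\tilde x)\gtrsim\alpha J(x)\bar s^{\,-2(q-i)}$. Its first $2i$ coordinates lie in a fixed ball of radius $\bar s$. The contributing parameters thus have volume $\lesssim\bar s^{\,2q}/(\alpha J(x))$, and

$$f(\pi x)\lesssim\frac{(\bar s/s)^{2q}}{\alpha J(x)}.$$

Integrate over $\pi E$ and change variables to $(a,z)$. The Jacobian cancels, and (8) gives

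$$\mathbb P_{i,s}\{\pi y\in\pi E\}\preceq\sqrt s+\mu_q(E)/\alpha\preceq\sqrt s/\alpha.$$

Hence (12) is $\preceq(t/s)^{\nu-2d}s^{3/2-2d}\le s^d$, because $2d<1\le\nu$. By (4), $\Omega_{iq}\preceq1$, and Theorem 1 completes the proof. □

Theorems 1–3 also apply to undamped sinusoids of unknown frequency. We have not computed $d^*$ for that problem.

### C. Error exponents of NML and g-MDL

To compare these results with (1), put $r_k=\operatorname{dist}(y,M_k)$ and $\hat\tau_k=r_k^2/n$. Consider any criterion

$$I(k)=\frac{w_k}{2}\log\hat\tau_k+c_k(y),\qquad w_k>0,\tag{13}$$

in which $c_k$ is bounded near each nonzero point of $M_k$. Its *exponent* is the supremum of the common exponents that it achieves.

*Theorem 6:* In nested linear regression, NML and g-MDL have exponent at most $\nu/(\nu+1)<d^*$. For sums of exponentials, every criterion (13) has exponent at most $F_\nu(1/2)<d^*$. With the parameter-counting weights $w_k=n-2k$, the exponent is at most $\nu/(2\nu+4)$.

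*Proof:* Put $\rho=w_{q-1}/w_q$. To bound underfitting, suppose $\rho>1$. Let order $q$ hold at level $t$, and put $s=\epsilon t^{1/\rho}$. With probability $\asymp s^\lambda$, the parameter lies in the set defining $\mu'$ in the proof of Theorem 4(a) or 5.

Given such a parameter, (2) shows that with probability at least $1/2$ both $|Z|\le C$ and $r_q\ge ct$, for suitable positive constants. For small $t$ we then have $r_{q-1}\lesssim s$, and

$$I(q)-I(q-1)\ge w_{q-1}\log(1/\epsilon)-O(1).$$

This is positive for a small fixed $\epsilon$, so $e_q(t)\gtrsim t^{\lambda/\rho}$.

In the linear case these data lie near a nonzero signal with interior coefficients. There the constrained and unconstrained fits of orders $q-1$ and $q$ agree, and the $F$ statistics used by g-MDL exceed one. Both criteria thus have the form (13) with $w_k=n-k$. Their exponent is at most $\nu/(\nu+1)$, whereas $d^*=\nu/(\nu+d^*)$ with $d^*<1$. For exponentials with $w_k=n-2k$, we obtain $\lambda/\rho=\nu/(2\nu+4)$.

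To bound overfitting for exponentials, let order $q-1$ hold at level $s$, with $\theta$ near $\theta_0$, and put $t=\epsilon s^{\max(\rho,1)}$. Perturb $\theta$ by at most $s$. Add a component with amplitude in $[s,2s]$ and node in a fixed interval away from the other nodes. These parameters have volume $\asymp s^{2q-1}$ and $J\asymp s$, so the first $2q$ coordinates of their signals fill a volume $\asymp s^{2q}$.

The $t$-neighbourhood of these signals therefore has volume $\gtrsim s^{2q}t^\nu$. It lies within $O(s)$ of the true signal, so its probability is $\gtrsim(t/s)^\nu$. On it $r_q\le t$, and (7) gives $r_{q-1}\gtrsim s$ when $\epsilon$ is small. Hence $I(q)<I(q-1)$ for a small fixed $\epsilon$.

The exponent is thus zero if $\rho\le1$. If $\rho>1$, it is at most

$$\min\{\nu(\rho-1),\ 1/(2\rho)\}\le F_\nu(1/2).\qquad\square$$

For example, take $2q+1$ samples of a sum of exponentials. Parameter counting gives exponent at most $1/6$, and no choice of weights in (13) exceeds $(\sqrt3-1)/2\approx0.366$. The optimum, attained by (3), is $\sqrt2-1\approx0.414$.

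## References

[1] Q. Ding and S. Kay, "Inconsistency of the MDL: On the performance of model order selection criteria with increasing signal-to-noise ratio," *IEEE Trans. Signal Process.*, vol. 59, no. 5, pp. 1959–1969, 2011.

[2] D. F. Schmidt and E. Makalic, "The consistency of MDL for linear regression models with increasing signal-to-noise ratio," *IEEE Trans. Signal Process.*, vol. 60, no. 3, pp. 1508–1510, 2012.

[3] J. Rissanen, "MDL denoising," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, pp. 2537–2543, 2000.

[4] M. H. Hansen and B. Yu, "Model selection and the principle of minimum description length," *J. Amer. Statist. Assoc.*, vol. 96, no. 454, pp. 746–774, 2001.

[5] P. Stoica and P. Babu, "On the proper forms of BIC for model order selection," *IEEE Trans. Signal Process.*, vol. 60, no. 9, pp. 4956–4961, 2012.

[6] S. Kallummil and S. Kalyani, "High SNR consistent linear model order selection and subset selection," *IEEE Trans. Signal Process.*, vol. 64, no. 16, pp. 4307–4322, 2016.

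[7] P. B. Gohain and M. Jansson, "Robust information criterion for model selection in sparse high-dimensional linear regression models," arXiv:2206.08731, 2022.

[8] H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Compressive classification," arXiv:1302.4660, 2013.

[9] M. Nokleby, M. Rodrigues, and R. Calderbank, "Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers," arXiv:1404.5187, 2014.

[10] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[11] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, pp. 1504–1517, 2002.

[12] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, no. 2, pp. 497–540, 1996.

[13] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, ser. Lecture Notes in Mathematics, vol. 1834. Springer, 2004.

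[14] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, pp. 5–42, 1988.

[15] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, no. 4, pp. 884–888, 2000.

[16] D. Batenkov and Y. Yomdin, "On the accuracy of solving confluent Prony systems," *SIAM J. Appl. Math.*, vol. 73, no. 1, pp. 134–154, 2013.
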